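\documentclass[12pt, parskip=half]{scrartcl}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\setkomafont{sectioning}{\normalfont\normalcolor\bfseries}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\title{Transition Graphs on which Crowd Aversion Implies Uniqueness of Stationary Mean Field Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider discounted mean field games in continuous time with finite state and action space. The dynamics are irreducible and do not depend on the population, and the reward in each crowded state is strictly decreasing in the mass of that state. Given the transition graph, the controlled edges and the crowded states, we determine exactly when the stationary equilibrium masses of the crowded states are unique for all rates and rewards. If the rates of different edges are chosen separately at additive costs, the criterion is that every controlled edge has one of two properties: no crowded state can be reached from each of its endpoints while avoiding the other, or all edges that leave the pair of endpoints lead to the same state. For arbitrary finite action sets, each state must in addition have at most one outgoing controlled edge. The criteria are the same for all positive discount rates. Whenever they fail, linear crowd aversion already allows arbitrarily many strict equilibria. In particular, on an undirected graph with all states crowded and all rates chosen separately, uniqueness is guaranteed exactly for trees and the triangle.
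\end{abstract}

\section{Introduction}

In a stationary equilibrium of a discounted mean field game, every player maximizes the expected discounted reward against a fixed population distribution, and this distribution is invariant under the resulting dynamics. For finite state and action spaces, \citet{Neumann} proved that such equilibria exist and showed how to compute all of them. Her consumer choice example has only two states and up to five equilibria. The reason is that its players like to be where the others are. Following \citet{LL}, one expects a single equilibrium when the players avoid each other.

With discounting this expectation can be wrong. Suppose that the players can raise the rate of a transition from $i$ to $j$, and that some state $k$ suffers from crowding. Whether a higher rate increases the stationary mass of $k$ depends on the \emph{means} of the hitting times of $k$ from $i$ and from $j$. Whether it increases the discounted time that a player spends in $k$ depends on their \emph{Laplace transforms}. If the two comparisons disagree, then players who try to avoid $k$ end up filling it.

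The tools of \citet{Neumann} suggest that the transition graph has a say in this. She obtains equations valid for all strategies from cuts of the graph, and she describes stationary distributions by determinants whose sign does not depend on the strategy. We therefore ask: \emph{on which transition graphs does crowd aversion imply uniqueness, whatever the rates and the rewards?}

We answer this question for irreducible dynamics that do not depend on the population and for local crowd aversion, that is, the reward in a state depends on the population only through the mass of this state. We prescribe a graph $G$, a set $C$ of controlled edges and a non-empty set $K$ of crowded states. An edge is called \emph{harmless} if no crowded state can be reached from each endpoint while avoiding the other, or if all edges leaving the pair of endpoints lead to the same state. Theorem~\ref{thm:main} states the following for every discount rate $\beta>0$.
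\begin{itemize}
\item If rates are chosen edge by edge at additive costs, then the equilibrium masses of the crowded states are unique in all games if and only if all controlled edges are harmless.
\item For arbitrary finite action sets, they are unique in all games if and only if, in addition, no two controlled edges start in the same state.
\end{itemize}
If the relevant condition fails, there are games with arbitrarily many strict equilibria. When all edges are controlled separately and all states are crowded, the graphs with guaranteed uniqueness are those with at most three states and the directed cacti, to which certain bypasses may be added (Corollary~\ref{cor:list}). Locality cannot be weakened to Lasry--Lions monotonicity on any graph with at least three states and a controlled edge (Theorem~\ref{thm:LL}).

The condition concerns one edge at a time, and the main work is to show that several harmless edges cannot do harm together. We prove that whenever a non-zero reward on some crowded states leaves a discounting player indifferent along some harmless edges, another non-zero reward on these states does the same for a player who maximizes the average reward. For this we let the Markov chain remember which endpoint of each edge it has visited last, and we apply the cut criterion to the enlarged chain. As a result, no non-zero minor of the response matrix of the average reward problem changes its sign as the discount rate grows, and this implies uniqueness.

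\subsection{Related Literature}

For finite state spaces, the monotonicity method of \citet{LL} yields uniqueness of finite horizon equilibria with a given initial distribution \citep{GMS,Gueant} and of stationary equilibria for the average reward \citep{GMS,CohenZell}. For stationary discounted equilibria the method leaves a term without a sign, see Remark~\ref{rem:LL}. \citet[Proposition 2.1]{CohenZell} prove uniqueness for monotone finite state games with a smooth and strongly concave Hamiltonian when the discount rate is small, following the work of \citet{CP} on diffusions. \citet{CC} treat diffusions with a large discount rate. \citet[Proposition 3.2]{Hoefer} obtains uniqueness for monotone couplings and all discount rates for the quadratic Hamiltonian on the torus, where the stationary density is an explicit function of the value function. \citet{LW} prove uniqueness in discrete time under stochastic monotonicity assumptions on the optimally controlled kernel. Our uniqueness theorem restricts the graph instead. It needs no bound on the discount rate, no smoothness, no particular cost for a rate and no order on the states, and it has an exact converse.

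The idea of characterizing the networks that have a unique equilibrium for all costs is due to \citet{Milchtaich}, who considered static routing games with user-specific costs. For atomic users see \citet{RS} and \citet{BFHH}. In our model all players are identical and negligible, and multiplicity is caused by discounting. We do not know of an earlier characterization of this kind for mean field games.

Some of our tools have precedents. \citet{CG} show that two states without a \emph{joint ancestor} determine a cut, and hence a product form relation between their stationary probabilities. When all states are crowded, the first alternative in the definition of a harmless edge is their condition for the reversed graph. The cut criterion is classical \citep[Lemma 1.4]{Kelly} and was brought to the present games by \citet[Theorem 5.1]{Neumann}. Deducing uniqueness from signs of minors goes back to \citet{GN}, and products of corresponding minors are used for this purpose by \citet{Mueller}. A homotopy in the discount rate appears in the work of \citet{Brock} on steady states of optimal growth models.

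\subsection{Organization of the Paper}

Section~\ref{sec:model} describes the games and the condition on the graph. Section~\ref{sec:diff} derives linear equations for the difference of two equilibria. Section~\ref{sec:unique} proves uniqueness, Section~\ref{sec:mult} constructs games with many equilibria, and Section~\ref{sec:char} combines the two. Section~\ref{sec:ex} contains examples. One combinatorial lemma is proved in the appendix.

\section{The Model}
\label{sec:model}

Let $\cS=\{1,\ldots,S\}$ with $S\ge 2$, and let $G=(\cS,E)$ be a strongly connected directed graph without loops. We fix a set $C\subseteq E$ of \emph{controlled edges}, a non-empty set $K\subseteq\cS$ of \emph{crowded states} and a discount rate $\beta>0$. The \emph{transition graph} of a generator consists of the pairs with positive rate.

A player in state $i$ chooses an action $a$ from a finite set $\cA_i$ and then jumps to $j\ne i$ at rate $Q_{ija}\ge0$. We put $Q_{iia}=-\sum_{j\neq i}Q_{ija}$. If the population has distribution $m$, the player earns the reward $r_{ia}(m)$ per unit of time. A stationary strategy $\pi$ assigns to each state $i$ a distribution $(\pi_{ia})_a$ on $\cA_i$, and its generator is given by $Q^\pi_{ij}=\sum_a\pi_{ia}Q_{ija}$. We speak of a \emph{game on $(G,C,K)$} if the following holds.

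\begin{assumption}
\label{ass}
\begin{enumerate}
\item[(i)] For $i\ne j$ the rate $Q_{ija}$ is zero if $(i,j)\notin E$, and it does not depend on $a$ if $(i,j)\notin C$.
\item[(ii)] The generator of every deterministic stationary strategy is irreducible.
\item[(iii)] We have $r_{ia}(m)=f_i(m_i)-c_{ia}$, where $f_i:[0,1]\to\mathbb R$ is continuous and strictly decreasing for $i\in K$ and constant for $i\notin K$.
\end{enumerate}
\end{assumption}

The game is \emph{separable} if the player chooses the rates edge by edge at additive costs. This means that there are finite sets $\Lambda_{ij}\subseteq[0,\infty)$ and arbitrary functions $c_{ij}:\Lambda_{ij}\to\mathbb R$ with
\[
\cA_i=\prod_{j:(i,j)\in E}\Lambda_{ij},\qquad Q_{ija}=a_j,\qquad c_{ia}=\sum_{j:(i,j)\in E}c_{ij}(a_j).
\]

\begin{definition}
A \emph{stationary equilibrium} is a pair $(m,\pi)$ of a distribution on $\cS$ and a stationary strategy such that $m^TQ^\pi=0$ and such that, for every initial state, $\pi$ maximizes the expected $\beta$-discounted reward when the population distribution is fixed at $m$.
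\end{definition}

For fixed $m$ the value function $V$ is the unique solution of
\begin{equation}
\label{eq:opt}
\beta V_i=\max_{a\in\cA_i}\Big\{r_{ia}(m)+\sum_{j\in\cS}Q_{ija}V_j\Big\},\qquad i\in\cS.
\end{equation}
A stationary strategy is optimal if and only if it uses only maximizers in \eqref{eq:opt}, and a stationary equilibrium always exists \citep[Theorems 3.2 and 4.1]{Neumann}. The conventions used there, a common action set and $\beta<1$, are met by repeating actions and rescaling time. We call an equilibrium \emph{strict} if the maximizer in \eqref{eq:opt} is unique in every state.

Walks in $G$ follow the direction of the edges and may have length zero. A path is a walk without repeated states.

\begin{definition}
Let $e$ be an edge with endpoints $i$ and $j$, and let $I\subseteq\cS$.
\begin{itemize}
\item A state $k$ is a \emph{joint descendant} of $e$ if there is a walk from $i$ to $k$ that does not visit $j$ and a walk from $j$ to $k$ that does not visit $i$.
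\item The edge $e$ \emph{splits} $I$ if it has no joint descendant in $I$.
\item The edge $e$ is a \emph{funnel} if at most one state outside $\{i,j\}$ receives an edge from $\{i,j\}$.
\item The edge $e$ is \emph{harmless for} $I$ if it splits $I$ or is a funnel.
\end{itemize}
\end{definition}

An endpoint of $e$ is never a joint descendant of $e$. A harmless edge stays harmless if we shrink $I$ or delete other edges.

\section{The Difference of Two Equilibria}
\label{sec:diff}

We write $\one$ for the vector of ones and $\one_i$ for the $i$-th unit vector. For $e=(i,j)$ let $\nabla_e=(\one_j-\one_i)^T$, so that $\nabla_ew=w_j-w_i$, and let $\nabla$ be the matrix with the rows $\nabla_e$, $e\in C$.

Let $Q$ be an irreducible generator with stationary distribution $x$. Its deviation matrix $D=\int_0^\infty(e^{tQ}-\one x^T)\,\mathrm dt$ satisfies
\begin{equation}
\label{eq:dev}
-QD=-DQ=\mathrm{Id}-\one x^T,\qquad D\one=0,\qquad D=\lim_{\gamma\downarrow0}\big((\gamma-Q)^{-1}-\gamma^{-1}\one x^T\big).
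\end{equation}
We define the \emph{response matrices} of $Q$ by
\[
A(\gamma)=\nabla(\gamma-Q)^{-1}\quad\text{for }\gamma>0,\qquad A(0)=\nabla D .
\]
Since $\nabla\one=0$, the map $\gamma\mapsto A(\gamma)$ is continuous on $[0,\infty)$. The next lemma shows that a single generator describes both the difference of the values and the difference of the distributions.

\begin{lemma}
\label{lem:lin}
Let $(m,\pi)$ and $(m',\pi')$ be stationary equilibria of a separable game on $(G,C,K)$. Put $\mu=m-m'$ and $g_i=f_i(m_i)-f_i(m_i')$. Then there are an irreducible generator $Q$, whose transition graph is contained in $G$, and a vector $s\in\mathbb R^C$ such that
\[
\mu=A(0)^Ts\qquad\text{and}\qquad s_e\,(A(\beta)g)_e\ge0\quad\text{for all }e\in C .
\]
\end{lemma}

\begin{proof}
Let $V$ and $V'$ be the two value functions and put $w=V-V'$. With the convex functions $H_e(p)=\max_{q\in\Lambda_e}\{qp-c_e(q)\}$, equation \eqref{eq:opt} reads
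\[
\beta V_i=f_i(m_i)+\sum_{j:(i,j)\in E}H_{ij}(V_j-V_i).
\]
As $\pi$ uses only maximizers, the rate $q_e$ of $e$ under $\pi$ is a subgradient of $H_e$ at $\nabla_eV$. The same holds for the rate $q'_e$ under $\pi'$ at $\nabla_eV'$. Hence
\[
q_e'\nabla_ew\le H_e(\nabla_eV)-H_e(\nabla_eV')\le q_e\nabla_ew ,
\]
and the middle term equals $\bar q_e\nabla_ew$ for some $\bar q_e$ between $q_e$ and $q_e'$. Let $Q$ be the generator with the rates $\bar q_e$. It is irreducible by Assumption~\ref{ass}(ii), because $\bar q_e\ge\min\Lambda_e$. Subtracting the two optimality equations gives $(\beta-Q)w=g$, so that $\nabla w=A(\beta)g$.

For $e=(i,j)$ put $s_e=m_i(q_e-\bar q_e)+m_i'(\bar q_e-q_e')$. Then $s_e\nabla_ew\ge0$, and $s_e=0$ for $e\notin C$. The two balance equations give
\[
-\mu^TQ=m^T(Q^\pi-Q)+(m')^T(Q-Q^{\pi'})=s^T\nabla .
\]
We multiply by $D$ from the right. By \eqref{eq:dev} and $\mu^T\one=0$ we obtain $\mu^T=s^TA(0)$.
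\end{proof}

\begin{remark}
\label{rem:LL}
The Lasry--Lions argument computes $\mu^Tg=\beta\mu^Tw+\sum_es_e\nabla_ew$. The left-hand side is non-positive and the sum is non-negative, but $\beta\mu^Tw$ has no sign in general. We will use the individual inequalities $\mu_kg_k\le0$ and $s_e\nabla_ew\ge0$ instead of their sums.
\end{remark}

\section{Uniqueness}
\label{sec:unique}

The aim of this section is the following theorem.

\begin{theorem}
\label{thm:unique}
Assume that every edge in $C$ is harmless for $K$. Then any two stationary equilibria $(m,\pi)$ and $(m',\pi')$ of a separable game on $(G,C,K)$ satisfy $m_k=m'_k$ for all $k\in K$. In particular, they have the same value function.
\end{theorem}

The graph enters the proof only through the next lemma, which transfers indifference from the discounted reward to the average reward.

\begin{lemma}
\label{lem:transfer}
Let $Q$ be an irreducible generator, let $I$ be a set of states, and let $J$ be a set of edges of the transition graph of $Q$ that are harmless for $I$ in this graph. Assume that for some $\gamma>0$ there is a vector $w\neq0$ with
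\begin{equation}
\label{eq:disc}
\nabla_ew=0\quad(e\in J),\qquad (Qw)_i=\gamma w_i\quad(i\notin I).
\end{equation}
Then there are a number $\lambda$ and a vector $\varphi$ with
\begin{equation}
\label{eq:erg}
\nabla_e\varphi=0\quad(e\in J),\qquad (Q\varphi)_i=\lambda\quad(i\notin I),
\end{equation}
such that $\lambda\ne0$ or $\varphi$ is not constant.
\end{lemma}

By irreducibility, the last requirement is equivalent to $\lambda\one-Q\varphi\ne0$. Note also that $I\neq\emptyset$, since $\gamma-Q$ is invertible. We first prove the lemma when all edges in $J$ split $I$, and then remove the remaining funnels by induction.

\subsection{Edges that Split}

If $v$ is an endpoint of an edge $e$, we denote the other endpoint by $\bar v$ and put
\[
X_e(v)=\{i\in\cS:\text{ every walk from $\bar v$ to $i$ visits $v$}\}.
\]
This set contains $v$ and does not contain $\bar v$. It has two further properties.
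\begin{enumerate}
\item[(X1)] Every edge that enters $X_e(v)$ from outside ends in $v$.
\item[(X2)] Every state of $X_e(v)$ can be reached from $v$ by a walk inside $X_e(v)$. In particular, $X_e(v)$ and $X_e(\bar v)$ are disjoint.
\end{enumerate}
Property (X1) is immediate from the definition. For (X2), take a walk from $\bar v$ to the given state and keep the part from its last entrance into $X_e(v)$ onwards.

The edge $e$ splits $I$ if and only if $I\subseteq X_e(v)\cup X_e(\bar v)$. In this case we call $e$ \emph{two-sided} if both sets meet $I$, and \emph{one-sided} otherwise.

\begin{lemma}
\label{lem:nested}
Let $e$ and $e'$ be two-sided edges. Then there are endpoints $v$ of $e$ and $v'$ of $e'$ such that $\bar v'\in X_e(v)$ and $\bar v\in X_{e'}(v')$.
\end{lemma}

The proof is a short case distinction and is given in the appendix.

\begin{proof}[Proof of Lemma~\ref{lem:transfer} if all edges in $J$ split $I$]
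Put $g=(\gamma-Q)w$. This vector vanishes outside $I$.

\emph{Step 1: One-sided edges.} Let $e\in J$ be one-sided, say $I\subseteq X_e(v)$. The chain started in $\bar v$ does not visit $I$ before the hitting time $T_v$ of $v$. By Dynkin's formula, $w_{\bar v}=\mathbb E_{\bar v}[e^{-\gamma T_v}]\,w_v$. Since $w_{\bar v}=w_v$ and the expectation is smaller than one, we get $w_v=0$. In the same way, every $\varphi$ with $Q\varphi=0$ outside $I$ satisfies $\varphi_{\bar v}=\varphi_v$.

\emph{Step 2: A chain with memory.} Let $J_2$ be the set of two-sided edges in $J$. We consider pairs $(i,\sigma)$, where $i\in\cS$ and $\sigma$ selects an endpoint $\sigma_e$ of every $e\in J_2$, and we call such a pair a \emph{copy} of $i$. At rate $Q_{ij}$ the pair $(i,\sigma)$ jumps to $(j,\sigma')$, where $\sigma'_e=j$ if $j$ is an endpoint of $e$, and $\sigma'_e=\sigma_e$ otherwise. Let $\hat\cS$ be a closed communicating class of this chain, with generator $\hat Q$ and stationary distribution $\hat x$. We regard functions on $\cS$ as functions on $\hat\cS$. Then $\hat Q\varphi=Q\varphi$ for all such functions, and the first marginal of $\hat x$ is the stationary distribution $x$ of $Q$.

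Every $(i,\sigma)\in\hat\cS$ is the end of a walk in $\hat\cS$ that jumps into a copy of every state, and $\sigma_e$ is the endpoint of $e$ that this walk has visited last. Therefore
\begin{equation}
\label{eq:memory}
(i,\sigma)\in\hat\cS,\ i\in X_e(v)\quad\Longrightarrow\quad\sigma_e=v .
\end{equation}
In particular, each $k\in I$ has exactly one copy in $\hat\cS$, with which we identify it.

Each $e\in J_2$ cuts $\hat\cS$ into the two non-empty \emph{sides} $\{\sigma_e=v\}$ and $\{\sigma_e=\bar v\}$. Every transition into $\{\sigma_e=v\}$ ends in a copy of $v$. We claim that two such cuts do not cross. More precisely, with $v$ and $v'$ as in Lemma~\ref{lem:nested},
\begin{equation}
\label{eq:noncross}
\{\sigma_e=\bar v\}\cap\{\sigma_{e'}=\bar v'\}=\emptyset .
\end{equation}
Indeed, take a walk as above that ends in a given point of $\hat\cS$, and consider its last visit to a copy of $\bar v$ or $\bar v'$. By symmetry assume that it is a copy of $\bar v'$. At this moment $\sigma_e=v$ by \eqref{eq:memory}. As $\bar v$ is not visited afterwards, $\sigma_e=v$ also holds at the end.

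\emph{Step 3: The equation decouples.} We call the non-empty level sets of $\sigma$ in $\hat\cS$ \emph{cells}. Fix a cell $Y$. Each $e\in J_2$ has one side disjoint from $Y$, and the union of these sides is $\hat\cS\setminus Y$. By \eqref{eq:noncross}, and because their complements have $Y$ in common, any two of them are nested or disjoint. So the maximal ones form a partition $Z_1,\ldots,Z_p$ of $\hat\cS\setminus Y$.

Since $\nabla_ew=0$ on $J$, there is for each $l$ a number $z_l$ such that all transitions into $Z_l$ and all transitions out of $Z_l$ end in points where $w=z_l$. If there is a transition from $Z_l$ to $Z_{l'}$, then $z_l=z_{l'}$. Consequently, for every walk $y_0,y_1,\ldots,y_n$ in $\hat\cS$ with $n\geq 1$,
\begin{equation}
\label{eq:excursion}
y_0,y_n\in Y,\quad y_1,\ldots,y_{n-1}\notin Y\quad\Longrightarrow\quad w(y_1)=w(y_n).
\end{equation}
Let $Q^Y$ be the generator of the chain observed only while it is in $Y$. It is irreducible, and it arises from $\hat Q$ by replacing each jump out of $Y$ with a jump to the random point of return. By \eqref{eq:excursion} we have $Q^Y(w|_Y)=(\hat Qw)|_Y$, and thus
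\begin{equation}
\label{eq:cell}
w|_Y=(\gamma-Q^Y)^{-1}g|_Y .
\end{equation}
All entries of $(\gamma-Q^Y)^{-1}$ are strictly positive.

\emph{Step 4: A reward that is balanced on every cell.} We construct a number $\lambda$ and a vector $h\ne0$ that vanishes outside $I$ such that
\begin{equation}
\label{eq:balanced}
\sum_{y\in Y}\hat x_y\,(\lambda-h(y))=0\quad\text{for every cell }Y,
\end{equation}
and such that $\lambda=0$ if $J$ contains a one-sided edge.

If some cell contains two states $k\neq k'$ of $I$, we take $\lambda=0$ and $h=\one_k/x_k-\one_{k'}/x_{k'}$.

Otherwise \eqref{eq:cell} shows that the sign of $w$, taken in $\{-1,0,1\}$, is constant on every cell. If a transition leads from a cell $Y$ to a point $y_1$, then by \eqref{eq:excursion} the value $w(y_1)$ is also attained on $Y$. By irreducibility $w$ has the same sign on all cells, and this sign is not zero because $w\ne0$. By Step~1 there is no one-sided edge in $J$. By \eqref{eq:cell} every cell contains a state of $I$, and hence exactly one. We take $\lambda=1$ and $h_k=\hat x(Y_k)/x_k$ for $k\in I$, where $Y_k$ is the cell of $k$.

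\emph{Step 5: The cut criterion.} Summing \eqref{eq:balanced} over all cells gives $x^Th=\lambda$. So $\varphi=Dh$ solves $Q\varphi=\lambda\one-h$, and it remains to check that $\nabla_e\varphi=0$ for $e\in J$. For one-sided edges this follows from $\lambda=0$ and Step~1. Let $e\in J_2$ and $Z=\{\sigma_e=v\}$. This set is a union of cells. Using \eqref{eq:balanced} and then $\hat x^T\hat Q=0$, we find
\[
0=\sum_{y\in Z}\hat x_y(\hat Q\varphi)(y)
=\sum_{y\in Z,\,y'\notin Z}\hat x_y\hat Q_{yy'}\varphi(y')-\sum_{y\notin Z,\,y'\in Z}\hat x_y\hat Q_{yy'}\varphi(y')
=F\varphi_{\bar v}-F'\varphi_v ,
\]
where $F$ and $F'$ are the stationary probability flows out of and into $Z$. By the cut criterion $F=F'$, and by irreducibility $F>0$. Hence $\varphi_{\bar v}=\varphi_v$.
\end{proof}

\subsection{Funnels}

\begin{proof}[Proof of Lemma~\ref{lem:transfer} in general]
We use induction on the number of states. With two states every edge splits $I$. By the previous subsection we may assume that some $e\in J$ does not split $I$. Let $i$ and $j$ be its endpoints, labelled such that $i\notin I$ unless both lie in $I$. The edge $e$ is a funnel, so all edges leaving $\{i,j\}$ end in one state $z$. Since $e$ has a joint descendant, both $(i,z)$ and $(j,z)$ are edges. For every vector $\varphi$ with $\varphi_i=\varphi_j$ we have
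\begin{equation}
\label{eq:funnel}
(Q\varphi)_i=Q_{iz}(\varphi_z-\varphi_i),\qquad (Q\varphi)_j=Q_{jz}(\varphi_z-\varphi_i).
\end{equation}

We merge $i$ and $j$ into one state $*$. The new generator $Q'$ has the rates $Q'_{l*}=Q_{li}+Q_{lj}$ into $*$ and the single rate $Q'_{*z}=Q_{iz}$ out of $*$. The other rates are unchanged, and $Q'$ is irreducible. Let $I'$ be $I\setminus\{i,j\}$, together with $*$ if both $i$ and $j$ lie in $I$. Let $J'$ consist of the images of those edges in $J$ that do not join $i$ and $j$. Since $w_i=w_j$, the vector $w$ induces a non-zero solution of \eqref{eq:disc} for $(Q',I',J')$.

If $i,j\notin I$ and $Q_{iz}\ne Q_{jz}$, then \eqref{eq:disc} and \eqref{eq:funnel} force $w_z=w_i$. In this case we add the edge $(*,z)$ to $J'$. It has no joint descendant, since it is the only edge leaving $*$.

Next we check that the image of an edge $e'\in J$ is harmless for $I'$. Because both $(i,z)$ and $(j,z)$ are edges, every walk in the new graph can be lifted to a walk in the old graph, starting in any prescribed preimage of its first state. Applying this to single edges shows that the image of a funnel is a funnel. Now suppose that the image of $e'$ has a joint descendant $k\in I'$, and lift the two walks. If $k\ne*$, then $k\in I$ is a joint descendant of $e'$. If $k=*$, then $i,j\in I$ and neither is an endpoint of $e'$. After extending the lifted walks along $e$ if necessary, both end in the head of $e$, which is then a joint descendant of $e'$ in $I$. So if $e'$ splits $I$, its image splits $I'$.

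By induction there is a solution $(\lambda,\varphi)$ of \eqref{eq:erg} for $(Q',I',J')$ in which $\lambda\neq0$ or $\varphi$ is not constant. Put $\varphi_i=\varphi_j=\varphi_*$. All conditions in \eqref{eq:erg} for $(Q,I,J)$ are then immediate, except for the equation in $j$ when $j\notin I$. In that case also $i\notin I$, and we have $Q_{iz}=Q_{jz}$ or $\varphi_z=\varphi_i$. So \eqref{eq:funnel} gives $(Q\varphi)_j=(Q\varphi)_i=\lambda$.
\end{proof}

\subsection{The Signs of the Minors}

For $J\subseteq C$ and $I\subseteq\cS$ let $A(\gamma)_{JI}$ be the submatrix with rows $J$ and columns $I$.

\begin{lemma}
\label{lem:minors}
Assume that every edge in $C$ is harmless for $K$. Let $Q$ be an irreducible generator whose transition graph is contained in $G$, and let $J\subseteq C$ and $I\subseteq K$ have the same size. If $\det A(0)_{JI}\ne0$, then $\det A(\beta)_{JI}\cdot\det A(0)_{JI}>0$.
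\end{lemma}

\begin{proof}
Otherwise $\det A(\gamma)_{JI}=0$ for some $\gamma\in(0,\beta]$ by continuity. Then there is a vector $g\ne0$, vanishing outside $I$, such that $w=(\gamma-Q)^{-1}g$ solves \eqref{eq:disc}. The systems \eqref{eq:disc} and \eqref{eq:erg} do not change if we add one to the rate of every edge in $J$. Afterwards $J$ is contained in the transition graph, which is a subgraph of $G$, and so Lemma~\ref{lem:transfer} applies. It provides $(\lambda,\varphi)$ such that $h=\lambda\one-Q\varphi$ is non-zero and vanishes outside $I$. By \eqref{eq:dev} we have $A(0)h=\nabla\varphi$, and this vector vanishes on $J$. Thus $A(0)_{JI}$ is singular, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Let $\mu$, $g$ and $Q$ be as in Lemma~\ref{lem:lin}. It suffices to show that $g=0$. Suppose that the support $I_0\subseteq K$ of $g$ is not empty. By crowd aversion, $\mu_kg_k<0$ for $k\in I_0$. Among all $s\in\mathbb R^C$ with
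\[
(A(0)^Ts)_k=\mu_k\quad(k\in I_0),\qquad s_e\,(A(\beta)g)_e\ge0\quad(e\in C),
\]
choose one whose support $J_0$ is minimal. Put $B=A(0)_{J_0I_0}$ and $P=A(\beta)_{J_0I_0}$. The rows of $B$ are linearly independent, since otherwise we could move $s$ along a linear dependence until the first of its non-zero coordinates vanishes.

We restrict $g$ to $I_0$ and $s$ to $J_0$. Then $B^Ts=-\Gamma g$ and $Pg=\Theta s$ for diagonal matrices $\Gamma$ and $\Theta$ with entries $\Gamma_k>0$ and $\Theta_e\ge0$. So $(g,s)$ lies in the kernel of the block matrix below. Expanding its determinant with respect to the diagonal entries gives
\[
0=\det\begin{pmatrix}\Gamma&B^T\\-P&\Theta\end{pmatrix}
=\sum_{\substack{I\subseteq I_0,\ J\subseteq J_0\\|I|=|J|}}\det P_{JI}\,\det B_{JI}\prod_{k\in I_0\setminus I}\Gamma_k\prod_{e\in J_0\setminus J}\Theta_e ,
\]
where empty determinants and products equal one. By Lemma~\ref{lem:minors} all summands are non-negative. Since $B$ has independent rows, there is an $I$ with $\det B_{J_0I}\ne0$, and by the same lemma the summand of $(I,J_0)$ is positive. This is a contradiction.
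\end{proof}

\begin{remark}
The proof applies without change to compact sets $\Lambda_e$ and continuous costs $c_e$, since it only uses the convexity of $H_e$. If the functions $f_k$ are only non-increasing, it still shows that all equilibria have the same rewards $f_k(m_k)$, and hence the same value function.
\end{remark}

\section{Multiplicity}
\label{sec:mult}

We now turn to the converse.

\begin{theorem}
\label{thm:mult}
Let $\beta>0$ and $n\in\mathbb N$. Assume that
\begin{enumerate}
\item[(a)] some edge in $C$ is not harmless for $K$, or
\item[(b)] two edges in $C$ start in the same state.
\end{enumerate}
Then there is a game on $(G,C,K)$, with linear functions $f_k$ and positive rates on all edges, that has $n$ strict stationary equilibria with pairwise different vectors $(m_k)_{k\in K}$. In case (a) the game can be chosen separable.
\end{theorem}

We first show that a single inequality produces any number of equilibria. The players will have a choice in only one state.

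\begin{lemma}
\label{lem:construct}
Let $Q$ be a generator with transition graph $G$ and deviation matrix $D$. Let the row vector $u$ be a linear combination of the vectors $\nabla_e$ of the controlled edges starting in a state $i$, and let $M$ be an $S\times S$ matrix with
\begin{equation}
\label{eq:neg}
u(\beta-Q)^{-1}M\,(uD)^T<0 .
\end{equation}
Then there are an open interval $U\ni0$ and a function $c:U\to\mathbb R$ with the following property. For $t\in U$ the matrix $Q_t=Q+t\one_iu$ is a generator with transition graph $G$, with stationary distribution $x(t)$, say. Suppose that the players receive $-(Mm)_l$ in each state $l$, and that in state $i$ they choose $t$ from a finite subset of $U$, pay $c(t)$ and move according to $Q_t$. Then each available $t$ forms a strict equilibrium with $x(t)$, and the vectors $Mx(t)$ are pairwise different.
\end{lemma}

\begin{proof}
For small $|t|$ the transition graph of $Q_t$ is $G$, and $x(t)$ is smooth. Differentiating $x(t)^TQ_t=0$ and using \eqref{eq:dev} gives $x'(0)^T=x_i(0)\,uD$. Put $R_t=(\beta-Q_t)^{-1}$. The discounted reward of the action $t$ against the population $x(t)$ is
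\[
V(t)=-R_t\big(Mx(t)+c(t)\one_i\big).
\]
We define $c$ by the linear differential equation $c'(t)=uV(t)$ with $c(0)=0$. When we differentiate $(\beta-Q_t)V(t)=-Mx(t)-c(t)\one_i$, the terms $\one_iuV(t)$ and $c'(t)\one_i$ cancel, and we obtain $V'(t)=-R_tMx'(t)$. Thus
\[
c''(0)=-uR_0Mx'(0)>0
\]
by \eqref{eq:neg}. Choose $U$ so small that on $U$ the function $c$ is strictly convex and $t\mapsto uR_0Mx(t)$ is strictly decreasing. The second property shows that $t\mapsto Mx(t)$ is injective.

Insert $V(t)$ and $m=x(t)$ into \eqref{eq:opt}. In state $i$ an action $\tilde t$ then yields $\tilde t\,c'(t)-c(\tilde t)$ plus a term that does not depend on $\tilde t$. By strict convexity $\tilde t=t$ is the only maximizer. So $V(t)$ solves \eqref{eq:opt}, and the equilibrium is strict.
\end{proof}

Fix $k\in K$, let $T_k$ be its hitting time, and put $\tau_l=\mathbb E_l[T_k]$ and $\psi_l=\mathbb E_l[e^{-\beta T_k}]$. With $R=(\beta-Q)^{-1}$ we have the standard identities $R_{lk}=\psi_lR_{kk}$ and $D_{lk}=D_{kk}-x_k\tau_l$. Since $u\one=0$, the left-hand side of \eqref{eq:neg} for $M=\one_k\one_k^T$ equals $-x_kR_{kk}(u\psi)(u\tau)$. We therefore look for rates and a vector $u$ with
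\begin{equation}
\label{eq:reversal}
(u\psi)(u\tau)>0 .
\end{equation}
The vectors $\psi$ and $\tau$ depend continuously on the rates as long as $k$ can be reached from every state. In the next two proofs we may thus set some rates to zero, and make them slightly positive at the end.

\begin{lemma}
\label{lem:edge}
Assume that the edge $e$ is not a funnel and has the joint descendant $k$. Then \eqref{eq:reversal} holds for $u=\nabla_e$ and some generator with transition graph $G$.
\end{lemma}

\begin{proof}
Let $i$ and $j$ be the endpoints of $e$. The claim is symmetric in $i$ and $j$. Let $W$ be the set of states from which $k$ can be reached without visiting $i$ or $j$. Both $i$ and $j$ have an edge into $W$. For every state outside $\{i,j,k\}$ we select one outgoing edge, along shortest paths, such that the selected edges lead from each state in $W$ to $k$ within $W$, and from each remaining state to $\{i,j\}$. Unless stated otherwise, selected edges get the rate $L$ and all other edges the rate zero. We compute the limits of $\psi$ and $\tau$ as $L\to\infty$, which suffices because \eqref{eq:reversal} is a strict inequality.

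\emph{Case 1: There are edges $(i,y)$ and $(j,y')$ with different states $y,y'\in W$.} The states $y$ and $y'$ cannot each lie on the selected path of the other. By symmetry assume that $y$ is not on the selected path from $y'$ to $k$. Then $y\ne k$. We give the rate $2$ to $(i,y)$ and to the selected edge of $y$, and the rate $1/\theta$ to $(j,y')$. In the limit
\[
\tau_i=1,\qquad\tau_j=\theta,\qquad\psi_i=(1+\beta/2)^{-2},\qquad\psi_j=(1+\beta\theta)^{-1}.
\]
For $1<\theta<1+\beta/4$ we obtain $\tau_i<\tau_j$ and $\psi_i<\psi_j$.

\emph{Case 2: There are no such edges.} Then all edges from $\{i,j\}$ into $W$ end in one state $z$. Since $e$ is not a funnel, we may assume by symmetry that there is an edge $(i,y)$ with $y\notin W\cup\{i,j\}$. Let $v\in\{i,j\}$ be the end of the selected path from $y$. We give the rate $1$ to $(i,z)$, to $(i,y)$ and to the selected edge of $y$, and the rate $1/\theta$ to $(j,z)$. In the limit
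\[
\tau_j=\theta,\qquad\psi_j=(1+\beta\theta)^{-1},\qquad2\tau_i=2+\tau_v,\qquad(2+\beta)\psi_i=1+\frac{\psi_v}{1+\beta}.
\]
For both values of $v$, the difference $\tau_i-\tau_j$ has the sign of $2-\theta$, and $\psi_i-\psi_j$ has the sign of $\theta-1-\frac1{1+\beta}$. Both are positive for $1+\frac1{1+\beta}<\theta<2$.
\end{proof}

\begin{lemma}
\label{lem:two}
Let $e=(i,j)$ and $e'=(i,j')$ be different edges. Then \eqref{eq:reversal} holds for some generator with transition graph $G$ and some linear combination $u$ of $\nabla_e$ and $\nabla_{e'}$.
\end{lemma}

\begin{proof}
It suffices to find rates for which
\[
\Delta=(\psi_j-\psi_i)(\tau_{j'}-\tau_i)-(\psi_{j'}-\psi_i)(\tau_j-\tau_i)
\]
is not zero, because then we can solve $u\psi=u\tau=1$. Choose a spanning tree of $G$ directed towards $k$. Give the tree edge that leaves $l\in\{1,\ldots,S\}\setminus\{k\}$ the rate $2^{-l}/\theta$, where $\theta>0$, and all other edges the rate zero. If $N_v$ is the set of states other than $k$ on the tree path from $v$ to $k$, then
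\[
\tau_v=\theta\sum_{l\in N_v}2^l,\qquad\psi_v=\prod_{l\in N_v}(1+2^l\beta\theta)^{-1}.
\]
The numbers $\tau_v$ are pairwise different. Hence $\Delta/\theta$ is a linear combination of $\psi_i,\psi_j,\psi_{j'}$ with non-zero coefficients that do not depend on $\theta$. Let $v$ be one of the three states with the largest tree distance from $k$. As a rational function of $\theta$, the term $\psi_v$ has a pole at $-2^{-v}/\beta$, and the other two terms do not. So $\Delta\ne0$ for all but finitely many $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mult}]
In case (a) we apply Lemma~\ref{lem:edge} to a joint descendant $k\in K$ of an edge that is not harmless. In case (b) we apply Lemma~\ref{lem:two} to any $k\in K$. Then \eqref{eq:neg} holds for $M=\one_k\one_k^T+\varepsilon\sum_{l\in K}\one_l\one_l^T$ with small $\varepsilon>0$. Lemma~\ref{lem:construct} with $n$ actions gives the required game. In case (a) the action changes the rate of one edge only, so the game is separable.
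\end{proof}

The same construction shows why we consider local crowd aversion. If $M$ is symmetric and positive definite, then the reward $-Mm$ is strictly monotone in the sense of Lasry and Lions, and it is the gradient of a strictly concave function.

\begin{theorem}
\label{thm:LL}
Let $S\ge3$, $e\in E$, $\beta>0$ and $n\in\mathbb N$. Then there are a symmetric positive definite matrix $M$ and a game with transition graph $G$ and rewards $r_{la}(m)=-(Mm)_l-c_{la}$, in which only the rate of $e$ is controlled, that has $n$ strict stationary equilibria with different distributions.
\end{theorem}

\begin{proof}
Let $e=(i,j)$ and $u=\nabla_e$. Some edge leaves $\{i,j\}$, so we can choose positive rates on $E$ with $Q_{il}\ne Q_{jl}$ for some $l\notin\{i,j\}$. Then $u$ is not a left eigenvector of $Q$. The vectors $p=u(\beta-Q)^{-1}$ and $p'=uD$ satisfy $p(\beta-Q)=u=-p'Q$, so they are not zero. If $p=\theta p'$, then $u=\theta\beta p'+\theta u$. In this case $p'$ would be a multiple of $u$, and $u$ would be a left eigenvector. So $p$ and $p'$ are linearly independent, and their product is negative for a suitable scalar product $M$. Now Lemma~\ref{lem:construct} applies.
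\end{proof}

\section{The Characterization}
\label{sec:char}

We say that a game is \emph{determinate} if all its stationary equilibria have the same vector $(m_k)_{k\in K}$. For $K=\cS$ this means that the equilibrium distribution is unique.

\begin{theorem}
\label{thm:main}
Let $\beta>0$.
\begin{enumerate}
\item[(i)] All separable games on $(G,C,K)$ are determinate if and only if every edge in $C$ is harmless for $K$.
\item[(ii)] All games on $(G,C,K)$ are determinate if and only if every edge in $C$ is harmless for $K$ and no two edges in $C$ start in the same state.
\end{enumerate}
\end{theorem}

\begin{proof}
Both conditions are necessary by Theorem~\ref{thm:mult}, and the condition in (i) is sufficient by Theorem~\ref{thm:unique}. Under the condition in (ii), the actions in a state differ only in their cost and in the rate of at most one edge. Among actions with the same rate, only the cheapest can be maximizers in \eqref{eq:opt}. Keeping one cheapest action for each rate gives a separable game with the same equilibrium distributions, and (i) applies.
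\end{proof}

The conditions can be checked with two graph searches per controlled edge. When all edges are controlled and all states are crowded, the graphs can also be listed. A \emph{directed cactus} is a directed graph with exactly one path from every state to every other state. Examples are directed cycles and trees with edges in both directions. If $(i,z)$ is the only edge of a cactus that leaves $i$, then \emph{adding a bypass at $i$} means adding one new state $j$ and the edges $(i,j)$ and $(j,z)$.

\begin{corollary}
\label{cor:list}
Every separable game on $(G,E,\cS)$ has a unique equilibrium distribution if and only if $S\le3$ or $G$ arises from a directed cactus by adding one bypass at each of some (possibly none) of its states of out-degree one. If $G$ contains the reverse of each of its edges, this holds if and only if the underlying undirected graph is a tree or a triangle.
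\end{corollary}

\begin{proof}
We first show that a strongly connected graph is a directed cactus if and only if no edge has a joint descendant. A joint descendant $k$ of $(i,j)$ gives two paths from $i$ to $k$, one through $j$ and one avoiding $j$. Conversely, two different paths with the same ends contain two different subpaths from some $i$ to some $k$ without common interior states. One of these starts with an edge $(i,j)$ with $j\ne k$, and $k$ is a joint descendant of this edge.

If $S\le3$, every edge is a funnel. Next, consider a cactus with bypasses. In a bypass the edge $(i,j)$ is a funnel, and $(j,z)$ has no joint descendant. An edge of the cactus has no joint descendant among the old states, because the new states can be skipped in any walk between old states. It has none among the new states either, because a walk from an old state to $j$ passes through $i$. So all edges are harmless.

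Now let $S\ge4$ and let all edges be harmless for $\cS$. Let $(i,j)$ be an edge with a joint descendant. It is a funnel, so the edges leaving $\{i,j\}$ are $(i,z)$ and $(j,z)$ for some $z$. The edge $(i,z)$ is not a funnel, since otherwise no edge would leave $\{i,j,z\}$. Thus it has no joint descendant, and $j$ cannot be reached from $z$ without visiting $i$. On the other hand, every state outside $\{i,j\}$ can be reached from $z$ without visiting $i$ or $j$. So $(i,j)$ is the only edge into $j$. If $(j,i)$ were an edge, it would by the same argument be the only edge into $i$, which contradicts strong connectivity.

Hence $j$ has in-degree and out-degree one, $i$ has out-degree two, and $z$ has in-degree at least two. In particular, neither $i$ nor $z$ is the head of an edge with a joint descendant. We delete the heads of all edges with a joint descendant. The remaining graph is strongly connected and has no such edge. So it is a directed cactus, and $G$ arises from it by adding bypasses.

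Finally, the edges of a bypass have no reverse, and a cactus that contains the reverse of each edge is a tree. This proves the last statement.
\end{proof}

\section{Examples}
\label{sec:ex}

\subsection{A Detour with Three Equilibria}

By Theorem~\ref{thm:main}, a separable game that is not determinate needs at least four states. The following game has exactly four. Let $\beta=5$ and
\[
Q_{14}=2,\qquad Q_{23}=Q_{34}=Q_{41}=5,\qquad Q_{12}=t\in\{1,6\}.
\]
There are no other transitions and no costs. The only reward is $f_4(m_4)=31-100m_4$. So a player in state $1$ chooses the rate of a detour to the crowded state $4$. Dividing $\beta$ and all rates by ten gives an equivalent game with $\beta=\frac12$.

For a mean rate $t\in[1,6]$ the stationary distribution is
\[
x(t)=\frac{1}{3t+7}\,(5,\,t,\,t,\,t+2)^T,
\]
so the detour increases the mass of state $4$. The discounted rewards satisfy $V_3=V_4/2$, $V_2=V_4/4$ and $(7+t)V_1=tV_2+2V_4$. This gives
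\[
V_1-V_2=\frac{V_4}{4(7+t)},
\]
and $V_4$ has the sign of $f_4(m_4)$. The players therefore choose $t=1$ if $m_4<0.31$, and they choose $t=6$ if $m_4>0.31$, in order to reduce their discounted time in state $4$. Since $x_4(1)=0.30$ and $x_4(6)=0.32$, both deterministic strategies give strict equilibria. The only other equilibrium has $m_4=0.31$. In it the rate $6$ is chosen with probability $\frac27$.

State $4$ is the only joint descendant of the edge $(1,2)$. Thus every game on this graph with $C=\{(1,2)\}$ and $K\subseteq\{1,2,3\}$ is determinate. If we shorten the detour to $1\to2\to4$, then $(1,2)$ becomes a funnel, and this holds for every $K$.

\subsection{Birth and Death Chains and Service Networks}

Let $G$ be the graph of a birth and death chain, and let all states be crowded. If the players choose birth rates and death rates separately at additive costs, then by Corollary~\ref{cor:list} the equilibrium distribution is unique for every discount rate. Neither the rewards nor the optimal strategies need to be monotone in the state. If, however, one action sets both the birth rate and the death rate of an interior state, then Theorem~\ref{thm:mult}(b) gives games with arbitrarily many strict equilibria, already for three states.

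The graph can be far from a cactus when only some edges are controlled. Consider a network in which every station consists of a service state followed by a dispatch state. In the service state the player chooses the rate of moving on to the dispatch state. From there the player is sent to other stations at fixed rates, according to an arbitrary irreducible routing. Each controlled edge is the only edge leaving its initial state, so it has no joint descendant. By Theorem~\ref{thm:main}(ii), every such game that satisfies Assumption~\ref{ass} is determinate, whichever states are crowded.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:nested}]
We use the following observation, which also holds with $e$ and $e'$ exchanged.
\begin{enumerate}
\item[(O)] If $v$ is an endpoint of $e$ and $X_e(v)$ contains no endpoint of $e'$, then $v\in X_{e'}(v')$ for some endpoint $v'$ of $e'$.
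\end{enumerate}
Indeed, since $e$ is two-sided, (X2) provides a walk inside $X_e(v)$ from $v$ to some $k\in I$. Since $e'$ splits $I$, we have $k\in X_{e'}(v')$ for some $v'$. The walk does not visit $v'$, so by (X1) it starts in $X_{e'}(v')$.

Suppose that some $X_e(v)$ contains both endpoints of $e'$. Then $X_e(\bar v)$ contains none. By (O) we have $\bar v\in X_{e'}(v')$ for some $v'$, and the claim follows. The same argument applies with $e$ and $e'$ exchanged. We may therefore assume that no set $X_e(v)$ contains both endpoints of $e'$, and that no set $X_{e'}(v')$ contains both endpoints of $e$. Write $e=(i,j)$ and $e'=(i',j')$. By this assumption and (X1),
\begin{equation}
\label{eq:heads}
j'\in X_e(v)\ \Longrightarrow\ j'=v,\qquad\qquad j\in X_{e'}(v')\ \Longrightarrow\ j=v'.
\end{equation}
The set $X_e(j)$ contains an endpoint of $e'$. Otherwise (O) and \eqref{eq:heads} would show that $j$ itself is an endpoint of $e'$, although $j\in X_e(j)$. In the same way $X_{e'}(j')$ contains an endpoint of $e$.

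If $j\ne j'$, then by \eqref{eq:heads} these endpoints are $i'\in X_e(j)$ and $i\in X_{e'}(j')$. We take $v=j$ and $v'=j'$.

If $j=j'$ and $i'\in X_e(i)$, we take $v=i$ and $v'=j'$. This works because $j=j'\in X_{e'}(j')$.

If $j=j'$ and $i'\notin X_e(i)$, then $X_e(i)$ contains no endpoint of $e'$. By (O) the state $i$ lies in $X_{e'}(i')$ or in $X_{e'}(j')$. The second set already contains $j$, so our assumption gives $i\in X_{e'}(i')$. Since $j'=j\in X_e(j)$, we take $v=j$ and $v'=i'$.
\end{proof}

\end{document}
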